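# Approximating Arbitrary Statistical Mixtures by Few Pure Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of discrete distributions is *$k$-dimensional* if it is supported on a $k$-dimensional linear subspace. It is an *$r$-topic model* if it is supported on the convex hull of $r$ distributions. We ask how many topics are needed to approximate an arbitrary $k$-dimensional mixture within transportation distance $\epsilon$, as $\epsilon\to0$.

Classical polytope approximation gives $O_k(\epsilon^{-(k-2)/2})$ topics, which is optimal if the topics must lie in the subspace. We show that for unrestricted topics the exponent is $\Theta(\sqrt k)$. Over any vocabulary, $2^{o(k)}\epsilon^{-O(\sqrt k)}$ topics suffice, and some mixtures require $\epsilon^{-\Omega(\sqrt k)}$. In particular, every nonnegative matrix of rank $k$ is within relative entrywise $L_1$ error $\epsilon$ of a matrix of nonnegative rank $2^{o(k)}\epsilon^{-O(\sqrt k)}$.

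## 1 Introduction

We study how well topic models approximate general low-dimensional mixtures. A *mixture* is a probability measure $\vartheta$ on the simplex $\Delta_n$ of distributions over a vocabulary $[n]$. A document of length $K$, or *$K$-snapshot*, consists of $K$ independent letters from a distribution $p$ drawn from $\vartheta$. Work on topic models usually assumes that $p$ is a convex combination of a few *pure topics*.

Li, Rabani, Schulman and Swamy [LRSS15] showed that $\vartheta$ can be learned assuming only that its support lies in a $k$-dimensional subspace $\mathcal S$. They pointed out that this assumption is much weaker, since $\mathcal S\cap\Delta_n$ can have many extreme points. We ask how much weaker it is in the metric that they use for learning.

**The approximation problem.** Let $\mathrm{Tran}_1$ be the transportation distance with ground metric $L_1$. Define $r(k,\epsilon)$ to be the least $r$ such that, for every $n$, every $k$-dimensional mixture on $\Delta_n$ is within $\mathrm{Tran}_1$-distance $\epsilon$ of an $r$-topic model. Equivalently, we want $q_1,\dots,q_r\in\Delta_n$ with
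$$\int \mathrm{dist}_1\bigl(p,\mathrm{conv}\{q_1,\dots,q_r\}\bigr)\,\vartheta(dp)\le\epsilon .$$

The obvious approach is to inscribe a polytope in $\mathcal S\cap\Delta_n$, a convex body of dimension at most $k-1$. This takes $O_k(\epsilon^{-(k-2)/2})$ vertices [Dud74, BI75]. No choice of topics inside $\mathcal S$ has a better exponent, because $\mathcal S\cap\Delta_n$ can be arbitrarily close to a Euclidean ball. However, a topic model is free to use topics outside $\mathcal S$.

**Our results.** We show that this freedom reduces the exponent to $\Theta(\sqrt k)$. For all large $k$ and all $\epsilon$ below an absolute constant,
$$\epsilon^{-\Omega(\sqrt k)}\ \le\ r(k,\epsilon)\ \le\ 2^{O(k^{3/4}\ln^3k)}\,\epsilon^{-O(\sqrt k)}$$
(Theorems 3.1 and 6.1). Thus the worst-case error of the best $r$-topic model decays as $r^{-\Theta(1/\sqrt k)}$.

The topics in the upper bound depend only on $\mathcal S$, and they approximate every point of $\mathcal S\cap\Delta_n$. Applying this to the normalized rows of a matrix gives the statement on nonnegative rank in the abstract. It also follows that suitable topics can be identified from polynomially many 2-snapshots (Corollary 3.3), whereas learning $\vartheta$ itself requires long documents.

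The two bounds determine $\ln r(k,\epsilon)$ up to a constant factor whenever $\epsilon\le\exp(-k^{1/4}\ln^3k)$. For larger $\epsilon$ they leave a gap of at most $k^{1/6}\,\mathrm{polylog}\,k$ in $\ln r(k,\epsilon)$, which we do not close. For instance, at $\epsilon=1/\mathrm{poly}(k)$ Theorem 3.1 gives $\exp(\widetilde O(k^{2/3}))$ topics. We make no claim about running time.

**Our techniques.** View the distributions in $\mathcal S$ as the rows of a nonnegative matrix $M$ of rank $k$. Low rank is easy to exploit where $M$ is nearly constant. The difficulty lies near the zeros of $M$, and high accuracy forces us to treat entries of every order of magnitude.

For each level $\delta$, we isolate almost all entries of size at most $\delta$ in rectangles on which $M$ has a cheap unbiased estimator (Section 4). Two ingredients are needed.

- To find one such rectangle, we minimize an entropy functional over distributions on the small entries. The second-order optimality condition limits the contribution of each singular value. This is where $\sqrt k$ arises.
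- To pass from one rectangle to a partition, we use the rank-halving recursion of Nisan and Wigderson [NW95]. Our rectangles are only approximately zero, so the rank need not drop. We replace it by a log-volume that does halve, at the price of an additive change in its resolution.

The levels are then added together (Section 5). Each summand involves only two adjacent levels, so the costs of the levels do not multiply.

The lower bound (Section 6) uses the square of an inner product in dimension about $\sqrt k$. Reproducing its double zero at resolution $h$ requires $\Omega(\sqrt k)$ bits about the two vectors for most pairs of scales whose product is $h$. There are $\Theta(\ln(1/h))$ such pairs.

**Related work.** Algorithms for topic models, such as [AGM12, RSS14, FL23], take the number of topics as given. Exact representation is impossible with any number of topics depending only on $k$, already for $k=3$ [FRT12]. Leaving the subspace is known to help for special bodies such as the ball [BN01]. On the other hand, approximating a general $k$-dimensional body within a constant Banach–Mazur factor can require an extended formulation of size $2^{\Omega(k)}$ [LRT14]. We know of no earlier bound on $r(k,\epsilon)$ whose exponent of $1/\epsilon$ is $o(k)$.

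For Boolean matrices, Lovett [Lov16] and Sudakov and Tomon [ST23] obtained partitions into $2^{O(\sqrt k\log k)}$ and $2^{O(\sqrt k)}$ monochromatic rectangles, respectively. Zero rectangles in more general low-rank matrices are studied in [HMST24]. Our upper bound is a real-valued counterpart of this work, with no gap assumed between zero and nonzero entries.

A square root also appears in quantum information. The outcome distributions of a measurement on a $d$-level system span at most $d^2$ dimensions, and a net of pure states gives $\epsilon^{-O(d)}$ topics; see [CSB26] for refined simulations. Our theorem gives an exponent of the same order without any quantum structure. Montanaro [Mon19] proved an $\Omega(d)$ communication lower bound for simulation at constant accuracy, using squared inner products and the method of Chakrabarti and Regev [CR12]. Our Lemma 6.2 is a variant of their anticoncentration principle. We sum it over scales by a chain-rule argument in the style of [BJKS04].

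## 2 Preliminaries and notation

All implied constants are absolute. We write $|v|$ for the Euclidean norm. Matrices are indexed by finite sets $X\times Y$, and a *rectangle* is a set $A\times B\subseteq X\times Y$.

**Matrices.** The nonnegative rank $\mathrm{rank}_+(M)$ is the least number of nonnegative rank-one matrices that sum to $M$. It is subadditive, and submultiplicative under entrywise products.

Let $s_1(N)\ge s_2(N)\ge\cdots$ be the singular values of $N$, and let $\|N\|_{\mathrm{tr}}$ be their sum. We use Mirsky's inequality $\sum_i|s_i(N)-s_i(N')|\le\|N-N'\|_{\mathrm{tr}}$. We also use the formula $s_1\cdots s_j=\max|\det(U^TNU')|$, where $U$ and $U'$ have $j$ orthonormal columns.

For nonnegative weights $\alpha$ on $X$ and $\beta$ on $Y$, put
$$M_{\alpha,\beta}(x,y)=\sqrt{\alpha(x)}\,M(x,y)\sqrt{\beta(y)}.$$
For distributions $\mu,\nu$, put $m(\mu,\nu)=\mathbb E_{\mu\otimes\nu}M$.

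The norm $\gamma_2(M)$ is the minimum of $\max_{x,y}|u_x||v_y|$ over factorizations $M(x,y)=\langle u_x,v_y\rangle$. The vectors can be taken in dimension $\mathrm{rank}(M)$.

**Proposition 2.1** (see [LSŠ08, LS09]).

(i) $\gamma_2(M)=\max\|M_{\mu,\nu}\|_{\mathrm{tr}}$, the maximum being over distributions $\mu,\nu$.

(ii) (Grothendieck's inequality.) If $\gamma_2(M)\le\Gamma$, there is a random pair of sign vectors $(\xi,\zeta)$ with $M=2\Gamma\,\mathbb E[\xi\zeta^T]$.

**Entropy.** Let $H$ be entropy and $D$ relative entropy, with natural logarithms. For a distribution $\pi$ on $X\times Y$, let $\pi_X,\pi_Y$ be its marginals and $I(\pi)$ its mutual information. We use three standard facts:
$$D(\pi\|\mu\otimes\nu)=I(\pi)+D(\pi_X\|\mu)+D(\pi_Y\|\nu),\tag{1}$$
$$\mu'(A)\ln\frac1{\mu(A)}\le D(\mu'\|\mu)+\ln2,\tag{2}$$
and, if $\mathbb E_\pi h=0$ and $s\to0$,
$$\tfrac12H\bigl((1+sh)\pi\bigr)+\tfrac12H\bigl((1-sh)\pi\bigr)=H(\pi)-\tfrac{s^2}2\mathbb E_\pi h^2+o(s^2).\tag{3}$$

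The *deficiency* of a random $\xi\in\{\pm1\}^d$ is $d\ln2-H(\xi)$.

**Proposition 2.2** (Marton [Mar86]). If $\xi$ has deficiency at most $\sigma d$, it can be coupled with a uniform $g\in\{\pm1\}^d$ so that $\mathbb E|\xi-g|^2\le3\sqrt\sigma\,d$.

**Proposition 2.3** (Sudakov's inequality for ellipsoids; see [Ver18]). If $\Sigma$ is positive semidefinite, the Euclidean unit ball has an $s$-net of size $\exp(O(\mathrm{Tr}\,\Sigma/s^2))$ in the seminorm $|\Sigma^{1/2}\cdot|$.

## 3 Approximating mixtures on $\Delta_n$: a reduction

**Theorem 3.1.** Let $k\ge3$, $0<\epsilon\le1/2$ and $t=\ln(k/\epsilon)$. For every subspace $\mathcal S\subseteq\mathbb R^n$ of dimension at most $k$, there are $q_1,\dots,q_r\in\Delta_n$ with
$$\ln r=O\bigl(\sqrt k\,t+k^{2/3}t^{1/3}\ln^2k\bigr)\tag{4}$$
such that every $p\in\mathcal S\cap\Delta_n$ is within $L_1$-distance $\epsilon$ of their convex hull. In particular, $r(k,\epsilon)\le2^{O(k^{3/4}\ln^3k)}\epsilon^{-O(\sqrt k)}$.

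We reduce this to the following statement, which is proved in Sections 4 and 5.

**Theorem 3.2.** Let $k\ge3$ and $t\ge\ln k$. Let $M$ have rank at most $k$ and entries in $[0,1/2]$, and let $\mu,\nu$ be distributions of full support on its rows and columns. There is a matrix $\widetilde M$ whose nonnegative rank $r$ satisfies (4), such that
$$\mathbb E_{\mu\otimes\nu}|M-\widetilde M|=O(k^2t^2e^{-t}).$$

*Proof of Theorem 3.1.* Choose a basis for the span of $\mathcal S\cap\Delta_n$ that consists of points of this set and has maximum volume. By Cramer's rule, every $p\in\mathcal S\cap\Delta_n$ has coefficients in $[-1,1]$ in this basis. Hence $p\le k\nu$, where $\nu$ is the average of the basis. Discard the letters outside the support of $\nu$.

Let $X$ be an $(\epsilon/2)$-net of $\mathcal S\cap\Delta_n$ of size at most $(6/\epsilon)^k$. Apply Theorem 3.2 to $M(p,y)=p(y)/(2k\nu(y))$, with $\mu$ uniform on $X$ and with a large constant multiple of $t$. The vectors $z_p(y)=2k\nu(y)\widetilde M(p,y)$ lie in a cone generated by $\mathrm{rank}_+(\widetilde M)$ distributions, and
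$$\mathbb E_\mu\|p-z_p\|_1=2k\,\mathbb E_{\mu\otimes\nu}|M-\widetilde M|\le\epsilon/8.$$
At least half of the points have $\|p-z_p\|_1\le\epsilon/4$. Normalizing $z_p$ at most doubles this error and puts $z_p$ in the convex hull of the generators.

Remove these points from $X$ and repeat. After $O(k\ln(6/\epsilon))$ repetitions the net is exhausted, and the generators from all repetitions satisfy (4). The last assertion follows from
$$k^{2/3}t^{1/3}\ln^2k=(\sqrt k\,t)^{1/3}(k^{3/4}\ln^3k)^{2/3}\le\sqrt k\,t+k^{3/4}\ln^3k.\qquad\blacksquare$$

**Corollary 3.3.** Let $\vartheta$ be a $k$-dimensional mixture on $\Delta_n$. From $O(k^2n^4/\epsilon^4)$ 2-snapshots one can select $r$ topics, with $r$ as in (4), such that with probability $0.99$ the mixture $\vartheta$ is within $\mathrm{Tran}_1$-distance $2\epsilon$ of a model on these topics.

The proof is a routine perturbation argument and appears in Appendix A.

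## 4 Isolating the small entries of a low-rank matrix

Fix $M,\mu,\nu,k,t$ as in Theorem 3.2. This section uses the parameters
$$\delta\in[e^{-t},1],\qquad b\in[1,k],\qquad\Gamma=40k\delta/b.$$
An entry is *small* if $M(x,y)\le\delta$.

**Theorem 4.1.** There is a partition of $X\times Y$ into $\exp\bigl(O(\sqrt k(t+\ln^3k)+b\ln k)\bigr)$ rectangles, some of which are called *resolved*, such that:

(i) on each resolved rectangle, $M(x,y)=c(y)+N(x,y)$ for some function $c$ and some matrix $N$ with $\gamma_2(N)=O(\Gamma\ln^2k)$;

(ii) the small entries outside the resolved rectangles have $(\mu\otimes\nu)$-measure $O(e^{-t}\ln k)$.

### 4.1 A substitute for rank

Let $\Psi(N)=\sum_i\ln^+s_i(N)$, where $\ln^+s=\max(0,\ln s)$. Define the *log-volume* of a rectangle at resolution $\theta>0$ by
$$V_\theta(A\times B)=\sup_{\alpha,\beta}\Bigl\{\Psi(M_{\alpha,\beta})-\frac\theta2\bigl(\|\alpha\|_1+\|\beta\|_1\bigr)\Bigr\}.$$
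Here $\alpha$ and $\beta$ range over nonnegative weights of arbitrary total mass, supported on $A$ and $B$. The log-volume is nonnegative, and it does not increase on passing to a subrectangle.

**Lemma 4.2.** Write $V=V_\theta(A\times B)$.

(i) $V\le k\ln^+(k/\theta)$.

(ii) For distributions $\mu'$ on $A$ and $\nu'$ on $B$, we have $s_i(M_{\mu',\nu'})\le(e\theta/i)\,e^{V/i}$. Consequently $\gamma_2(M|_{A\times B})\le e\theta(1+\ln k)e^V$.

(iii) If $A'\subseteq A$, $B'\subseteq B$ and $\gamma_2(M|_{A'\times B'})\le\Gamma$, then
$$V_{\theta+\Gamma}(A'\times B)+V_{\theta+\Gamma}(A\times B')\le V.$$

*Proof.* (i) With $\lambda=(\|\alpha\|_1+\|\beta\|_1)/2$, each singular value of $M_{\alpha,\beta}$ is at most $\lambda$. So $V\le\sup_\lambda(k\ln^+\lambda-\theta\lambda)\le k\ln^+(k/\theta)$.

(ii) Taking $\alpha=(i/\theta)\mu'$ and $\beta=(i/\theta)\nu'$ gives $V\ge i\ln(is_i/\theta)-i$, which is the first claim. Sum over $i\le k$ and use Proposition 2.1(i). (The same summation relates $\gamma_2$ to determinants in [MNT20].)

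(iii) Take weights $\alpha_1,\beta_1$ on $A',B$ and weights $\alpha_2,\beta_2$ on $A,B'$. The block matrix
$$N=\begin{pmatrix}M_{\alpha_1,\beta_1}&M_{\alpha_1,\beta_2}\\ M_{\alpha_2,\beta_1}&M_{\alpha_2,\beta_2}\end{pmatrix}$$
arises from $M_{\alpha_1+\alpha_2,\beta_1+\beta_2}$ by isometric embeddings on both sides, so it has the same nonzero singular values. Let $N_0$ be $N$ with its upper right block replaced by zero. That block has trace norm at most $\Gamma\sqrt{\|\alpha_1\|_1\|\beta_2\|_1}$. Since $\ln^+$ is 1-Lipschitz, Mirsky's inequality gives
$$\Psi(N)\ge\Psi(N_0)-\tfrac\Gamma2\bigl(\|\alpha_1\|_1+\|\beta_2\|_1\bigr).$$
The matrix $N_0$ is block triangular. Using block diagonal $U,U'$ in the determinant formula for products of singular values, we get
$$\Psi(N_0)\ge\Psi(M_{\alpha_1,\beta_1})+\Psi(M_{\alpha_2,\beta_2}).$$
Subtract $\theta/2$ times the total mass of the four weights, and take suprema. $\blacksquare$

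### 4.2 Finding one rectangle

We look for a distribution on the small entries such that $M$ remains small on average when its two coordinates are made independent. We obtain it by minimizing a penalized entropy, a device familiar from, for example, [GGMT25].

**Lemma 4.3.** Let $T\subseteq X\times Y$ be nonempty, let $w>0$, and let $\phi$ be concave and differentiable on $[0,\infty)$ with $\phi'>0$. Suppose that $\pi$ minimizes
$$\Phi(\pi)=D(\pi\|\mu\otimes\nu)+w\,I(\pi)+\phi\bigl(m(\pi_X,\pi_Y)\bigr)$$
over distributions on $T$. Put $m=m(\pi_X,\pi_Y)$. Then
$$m-\mathbb E_\pi M\le\sum_i\min\Bigl\{s_i(M_{\pi_X,\pi_Y}),\ \frac1{4w\phi'(m)}\Bigr\}.$$

*Proof.* Restrict to the supports of $\pi_X$ and $\pi_Y$. By the singular value decomposition,
$$\pi(x,y)=\pi_X(x)\pi_Y(y)\Bigl(1+\sum_i\rho_if_i(x)g_i(y)\Bigr),\qquad0<\rho_i\le1,$$
where the $f_i$ are orthonormal with mean zero in $L^2(\pi_X)$, and likewise the $g_i$ in $L^2(\pi_Y)$. Let $N_{ij}=\mathbb E_{\pi_X\otimes\pi_Y}[f_iMg_j]$.

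For a real vector $c$, put
$$h(x,y)=\sum_i\frac{c_i}{1+\rho_i}\bigl(f_i(x)+g_i(y)\bigr).$$
Under $\pi$ this function has mean zero, and
$$\mathbb E[h\mid x]=\sum_ic_if_i(x),\qquad\mathbb E[h\mid y]=\sum_ic_ig_i(y),\qquad\mathbb Eh^2=\sum_i\frac{2c_i^2}{1+\rho_i}.$$

Compare $\Phi(\pi)$ with the average of $\Phi$ at the two distributions $(1\pm sh)\pi$, for small $s$. Up to a linear function, the first two terms of $\Phi$ equal $-(1+w)H(\pi)+wH(\pi_X)+wH(\pi_Y)$, so we can expand them by (3). The two new arguments of $\phi$ have average $m+s^2c^TNc$, and $\phi$ lies below its tangent at $m$. Minimality therefore implies
$$0\le\sum_i\Bigl(\frac{1+w}{1+\rho_i}-w\Bigr)c_i^2+\phi'(m)\,c^TNc=\sum_i\frac{1-w\rho_i}{1+\rho_i}\,c_i^2+\phi'(m)\,c^TNc.$$

Substitute $c_i=\sqrt{\rho_i}\,z_i$ and set $\widetilde N_{ij}=\sqrt{\rho_i\rho_j}\,N_{ij}$. Since $\rho(1-w\rho)\le1/(4w)$, every unit vector $z$ satisfies
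$$z^T\widetilde Nz\ge-\frac1{4w\phi'(m)}.$$
The matrix $\widetilde N$ is $M_{\pi_X,\pi_Y}$ multiplied on both sides by contractions. Hence its $i$th right singular vector $z$ also satisfies $z^T\widetilde Nz\ge-s_i(M_{\pi_X,\pi_Y})$. Summing the better of the two bounds over these orthonormal vectors gives a lower bound on
$$\mathrm{Tr}\,\widetilde N=\sum_i\rho_iN_{ii}=\mathbb E_\pi M-m,$$
which is the claim. $\blacksquare$

**Lemma 4.4.** Suppose that the small entries of $A\times B$ have $(\mu\otimes\nu)$-measure at least $e^{-t}$. Suppose also that $V_\theta(A\times B)\le2kt\kappa^2$, where $0<\kappa\le1$ and $\delta\le\theta\le120k^2\delta$. Then there are $A'\subseteq A$ and $B'\subseteq B$ with $\gamma_2(M|_{A'\times B'})\le\Gamma$ and $\mu(A'),\nu(B')\ge e^{-E(\kappa)}$, where
$$E(\kappa)=O\bigl(b+t+t\sqrt{k\kappa}+\sqrt{kt\ln k}\bigr).$$

*Proof.* We first make the mean small, then the singular values, and finally pass to a rectangle.

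*Step 1.* Put $\tau=e\theta e^{2t\kappa}$ and $m_0=4k\tau\ge\delta$. By Lemma 4.2(ii), for any distributions on $A$ and $B$, the singular values of index greater than $k\kappa$ are at most $\tau$.

Apply Lemma 4.3 to the set $T$ of small entries of $A\times B$, with
$$w=\sqrt{k\Bigl(\kappa+\frac{\ln k}t\Bigr)},\qquad\phi(z)=\frac kw\Bigl(\kappa\ln(z+\delta)+\ln\frac{z+\delta}{z+\delta+2m_0}\Bigr).$$
Both summands of $\phi$ are increasing and concave. There are two cases.

- If $m\le m_0$, then $w\phi'(m)\ge k/(2(m+\delta))$. The sum in Lemma 4.3 has at most $k$ nonzero terms, so it is at most $(m+\delta)/2$.
- If $m>m_0$, use $w\phi'(m)\ge k\kappa/(m+\delta)$ for the indices up to $k\kappa$, and $s_i\le\tau$ for the others. The sum is at most $(m+\delta)/4+k\tau\le(m+\delta)/2$.

Since $\mathbb E_\pi M\le\delta$, in both cases $m\le3\delta$.

Let $\pi_0$ be $\mu\otimes\nu$ conditioned on $T$. By (1), $I(\pi_0)\le D(\pi_0\|\mu\otimes\nu)\le t$. Moreover,
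$$\phi(1)-\phi(0)\le\frac kw\Bigl(\kappa\ln\bigl(1+\tfrac1\delta\bigr)+\ln\bigl(1+\tfrac{2m_0}\delta\bigr)\Bigr)=O\Bigl(\frac kw(\kappa t+\ln k)\Bigr)=O(wt).$$
From $\Phi(\pi)\le\Phi(\pi_0)$ and (1) we conclude that
$$D_0:=D(\pi_X\|\mu)+D(\pi_Y\|\nu)=O(t+wt).$$

*Step 2.* Let $b'=b+D_0$. Choose distributions $\mu'$ on $A$ and $\nu'$ on $B$ that minimize
$$\frac{b'}\delta\,m(\mu',\nu')+D(\mu'\|\mu)+D(\nu'\|\nu).$$
By Step 1 the minimum is at most $4b'$. All three terms are nonnegative, so $m(\mu',\nu')\le4\delta$ and both divergences are at most $4b'$.

Let $f$ and $g$ have mean zero and variance one under $\mu'$ and $\nu'$. Averaging the objective over the two pairs $((1\pm sf)\mu',(1\pm sg)\nu')$ and using (3) gives
$$1+\frac{b'}{\delta}\,\mathbb E_{\mu'\otimes\nu'}[fMg]\ge0.$$
The same holds for $-f$, so $|\mathbb E_{\mu'\otimes\nu'}[fMg]|\le\delta/b$.

Let $R(x)=\mathbb E_{\nu'}M(x,\cdot)$ and $C(y)=\mathbb E_{\mu'}M(\cdot,y)$, and center $M$ on both sides:
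$$N(x,y)=M(x,y)-R(x)-C(y)+m(\mu',\nu').$$
We have shown that $N_{\mu',\nu'}$ has operator norm at most $\delta/b$. Its rank is at most $k$, since centering is a projection. Its singular value decomposition gives $N(x,y)=\langle u_x,v_y\rangle$ on the supports of $\mu'$ and $\nu'$, with
$$\mathbb E_{\mu'}|u_x|^2=\mathbb E_{\nu'}|v_y|^2\le k\delta/b.$$

*Step 3.* Let $A'$ consist of the $x$ in the support of $\mu'$ with $|u_x|^2\le4k\delta/b$ and $R(x)\le16\delta$. Define $B'$ likewise. Since $R$ and $C$ are nonnegative, Markov's inequality gives $\mu'(A'),\nu'(B')\ge1/2$. By (2), $\mu(A')$ and $\nu(B')$ are at least $e^{-O(b')}$, as required. Finally,
$$\gamma_2(M|_{A'\times B'})\le4k\delta/b+16\delta+16\delta+4\delta\le\Gamma.\qquad\blacksquare$$

### 4.3 Building the partition

*Proof of Theorem 4.1.* We refine the partition in $J=\lceil\log_2(2k^2)\rceil$ rounds. Put $\theta_i=(i+1)\Gamma$. These numbers lie in $[\delta,120k^2\delta]$ for $0\le i\le J$. After $i$ rounds each rectangle will be either *discarded* or *live*, and each live rectangle will satisfy
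$$V_{\theta_i}\le2kt\cdot2^{-i}.\tag{5}$$
Initially $X\times Y$ is live, and (5) holds by Lemma 4.2(i).

Consider a live rectangle $A\times B$ after $i$ rounds. Condition $\mu$ on $A$ and $\nu$ on $B$, and put $E_i=E(2^{-i/2})$. Call $A'\subseteq A$ *good* if it has conditional measure at least $e^{-E_i}$ and $V_{\theta_{i+1}}(A'\times B)\le kt2^{-i}$. Define good subsets of $B$ symmetrically.

Take a maximal disjoint family $A_1,A_2,\dots$ of good subsets of $A$, and let $A_0$ be the remainder. Define $B_1,B_2,\dots$ and $B_0$ in the same way. The small entries of $A_0\times B_0$ have conditional measure less than $e^{-t}$. Otherwise Lemma 4.4 would give a rectangle $A'\times B'\subseteq A_0\times B_0$, and by Lemma 4.2(iii) one of $A',B'$ would be good, contrary to maximality.

Discard $A_0\times B_0$, and declare the rectangles $A_j\times B$ and $A_0\times B_j$ with $j\ge1$ live. They satisfy (5) for $i+1$. The round multiplies the number of rectangles by at most $2e^{E_i}+1$, and it discards small entries of total measure at most $e^{-t}$. This proves (ii). Since $\sum_i2^{-i/4}$ converges,
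$$\sum_{i<J}E_i=O\bigl(t\sqrt k+(b+t+\sqrt{kt\ln k})\ln k\bigr)=O\bigl(\sqrt k(t+\ln^3k)+b\ln k\bigr).$$

At the end, each live rectangle has $V_{\theta_J}\le t/k$. By Lemma 4.2(ii), the restriction of $M$ to it has $\gamma_2\le\Gamma_1e^{t/k}$, where $\Gamma_1=O(\Gamma\ln^2k)$. If $t\le k$, it is resolved with $c=0$.

If $t>k$, factor $M$ on the rectangle with $u_x$ in the unit ball of $\mathbb R^k$ and $|v_y|\le\Gamma_1e^{t/k}$. Group the rows according to the nearest point $u^0$ of an $e^{-t/k}$-net of the ball. There are at most $(3e^{t/k})^k\le e^{3t}$ groups, and each is resolved with $c(y)=\langle u^0,v_y\rangle$. $\blacksquare$

## 5 Reconstructing the matrix from its levels

On a resolved rectangle we use the sampling estimator familiar from communication complexity [LS09]. One copy of it selects the level of an entry. An independent copy supplies an almost unbiased nonnegative value.

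*Proof of Theorem 3.2.* Let $L=\lfloor t/\ln2\rfloor$. Apply Theorem 4.1 at each level $\delta_\ell=2^{-\ell}$, $0\le\ell\le L$, with
$$b=\min\{k,\ k^{2/3}t^{1/3}\ln k\}.$$
Let $\Gamma_\ell=O(\delta_\ell(k/b)\ln^2k)$ be the bound in part (i) of that theorem.

*The estimators.* Define a random matrix $\widehat M_\ell$ as follows. Outside the resolved rectangles of level $\ell$ it equals $+\infty$. On a resolved rectangle,
$$\widehat M_\ell(x,y)=c(y)+\frac{2\Gamma_\ell}s\sum_{i=1}^s\xi_i(x)\zeta_i(y),$$
where the $(\xi_i,\zeta_i)$ are independent copies of the pair that Proposition 2.1(ii) provides for $N$. Each finite entry is unbiased and has error at most $4\Gamma_\ell=O(k^2)$. By Hoeffding's inequality, for a suitable
$$s=O\bigl((k/b)^2\,t\ln^4k\bigr),$$
the error is at most $\delta_\ell/10$ with probability at least $1-e^{-t}$.

Split the rows of each resolved rectangle according to $(\xi_1(x),\dots,\xi_s(x))$. On each part, $\widehat M_\ell$ depends only on $y$. Hence every nonnegative entrywise function of $\widehat M_\ell$ has nonnegative rank at most $2^s$ times the size of the partition. Let $r_0$ be the maximum of this quantity over the levels. By the choice of $b$, the number $r_0$ satisfies (4).

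Let the $\widehat M'_\ell$ be an independent copy of this family, with entries clipped to $[0,1]$. Define, entrywise,
$$\chi_\ell=\mathbf 1\bigl[\widehat M_\ell\le\tfrac34\delta_\ell\bigr],\qquad F=\sum_{\ell<L}\chi_\ell\,(1-\chi_{\ell+1})\,\widehat M'_\ell.$$
Then $0\le F\le L$ and $\mathrm{rank}_+(F)\le Lr_0^3$.

*Analysis.* Call $(x,y)$ *regular* if it is resolved at every level $\ell$ with $M(x,y)\le\delta_\ell$. The other entries have measure $O(te^{-t}\ln k)$.

Fix a regular entry. With probability at least $1-(L+1)e^{-t}$, every finite $\widehat M_\ell$ has error at most $\delta_\ell/10$ there. Condition on such an outcome. Then
$$M\le0.65\,\delta_\ell\ \Longrightarrow\ \chi_\ell=1\ \Longrightarrow\ M\le0.85\,\delta_\ell.$$
It follows that $1=\chi_0\ge\chi_1\ge\dots\ge\chi_L$. If $\chi_L=1$, then $F=0$ and $M\le2e^{-t}$.

Otherwise exactly one $\ell$ has $\chi_\ell(1-\chi_{\ell+1})=1$. The entry is resolved at that level, $F=\widehat M'_\ell$, and $0.3\,\delta_\ell\le M\le1/2$. Clipping therefore changes the independent estimate with probability at most $e^{-t}$, and by at most $O(k^2)$. So the conditional mean of $F$ is $M\pm O(k^2e^{-t})$.

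Combining these cases gives $\mathbb E_{\mu\otimes\nu}|M-\mathbb EF|=O(k^2t^2e^{-t})$. The average of $\lceil e^{2t}\rceil$ independent copies of $F$ has standard deviation at most $Le^{-t}$ in each entry. Some outcome $\widetilde M$ of this average therefore has the required error. Its nonnegative rank is at most $\lceil e^{2t}\rceil Lr_0^3$, which satisfies (4). $\blacksquare$

## 6 A matching lower bound

**Theorem 6.1.** There are absolute constants $c,\epsilon_0,k_0>0$ such that $r(k,\epsilon)\ge\epsilon^{-c\sqrt k}$ for all $k\ge k_0$ and $0<\epsilon\le\epsilon_0$.

### 6.1 A single scale

The inner product of two independent vectors of high entropy contains an independent binomial summand, up to a small error. We need this to hold even when each vector is perturbed arbitrarily at finer scales.

**Lemma 6.2.** For every $\gamma\in(0,1)$ there is $\sigma_0\in(0,1)$ with the following property. Let the random pairs $(\xi,v)$ and $(\xi',v')$ be independent, where $\xi,\xi'\in\{\pm1\}^d$ have deficiency at most $\sigma_0d$, and $\|v-\xi\|_\infty,\|v'-\xi'\|_\infty\le\sigma_0$. Then, on an extension of the probability space,
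$$\langle v,v'\rangle/\sqrt d=R_0+G+E,$$
where $\sqrt d\,G$ is distributed as a sum of $d$ independent uniform signs, $G$ is independent of $R_0$, and $\mathbb EE^2\le\gamma^2$.

*Proof.* By Proposition 2.2, we can write $v=g+e$ with $g$ uniform on the cube and with $\Sigma=\mathbb E[ee^T]$ of trace $O(\sqrt{\sigma_0}\,d)$. Since $|v'|\le2\sqrt d$, Proposition 2.3 gives a function $v_0$ of $v'$ that takes $\exp(O(\sqrt{\sigma_0}\,d/\gamma^2))$ values and satisfies
$$|\Sigma^{1/2}(v'-v_0)|\le\gamma\sqrt d/2.$$

Given $v_0$, the average deficiency of $\xi'$ is $O(\sqrt{\sigma_0}\,d/\gamma^2)$. Apply Proposition 2.2 conditionally on $v_0$, and then Jensen's inequality. For small $\sigma_0$ we obtain a uniform $g'$, independent of $v_0$, with $\mathbb E|v'-g'|^2\le\gamma^2d/4$. Take the two couplings to be independent. Then
$$\langle v,v'\rangle=\langle e,v_0\rangle+\langle g,g'\rangle+\langle e,v'-v_0\rangle+\langle g,v'-g'\rangle.$$
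Because $g'$ is independent of $(e,g,v_0)$, the second term is a sum of uniform signs that is independent of the first term. Each of the last two terms has second moment at most $\gamma^2d/4$. $\blacksquare$

### 6.2 Many scales

**The mixture.** Fix $\Lambda\ge2$ and integers $d,\ell\ge1$. Let $\Omega=(\{\pm1\}^d)^\ell$. For $x=(x_0,\dots,x_{\ell-1})\in\Omega$, put $\bar x=\sum_i\Lambda^{-i}x_i$. The letters are the elements $y\in\Omega$, and the *rows* are the pairs $(x,u)\in\Omega\times[-3,3]$. Let $\lambda$ be the uniform distribution on triples $(x,u,y)$, and put
$$Z=u+\langle\bar x,\bar y\rangle/\sqrt d.$$
The second summand has variance between $1$ and $2$ under $\lambda$, so $4\le\mathbb E_\lambda Z^2\le5$.

Let $P$ have density $Z^2/\mathbb E_\lambda Z^2$ with respect to $\lambda$. The mixture $\vartheta$ draws a row from the marginal of $P$ and returns the conditional distribution of $y$. This distribution is a polynomial of degree at most two in $\bar y$, so $\vartheta$ has dimension at most $\binom{d+2}2$.

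*Proof of Theorem 6.1.* We choose constants in the following order: a small $\eta$, a large $\Lambda$, a small $\sigma\le\min(\eta^3,10^{-4})$, and a large $d_0$. The implied constants in Steps 1–4 do not depend on these choices. Put $h=\Lambda^{-(\ell-1)}$.

We claim that if $d\ge d_0$ and $\epsilon\le\sigma h^3$, then $\vartheta$ needs more than $e^{\sigma\ell d}$ topics. The theorem follows by taking the largest $d$ with $\binom{d+2}2\le k$ and the largest admissible $\ell$, since then $d=\Omega(\sqrt k)$ and $\ell=\Omega(\ln(1/\epsilon))$.

Suppose that $r\le e^{\sigma\ell d}$ topics suffice. Draw a row from $P$, write its nearest point in the convex hull as a mixture of the topics, and draw a topic $W$ and then a letter $y$ accordingly. Call the resulting law $Q$. Under $Q$, the row and the letter are independent given $W$. Also, $|P(\mathcal E)-Q(\mathcal E)|\le\epsilon$ for every event $\mathcal E$ determined by $(x,u,y)$.

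*Step 1: a strip around the zeros.* Let $S=\{|Z|\le h\}$ and $S_\eta=\{|Z|\le\eta h\}$. Under $\lambda$, we have $|\langle\bar x,\bar y\rangle|\le2\sqrt d$ with probability at least $1/2$. Integrating over $u$ gives $P(S)\ge h^3/90$ and $P(S_\eta)\le\eta^3h^3/36$. Hence
$$Q(S)\ge h^3/100,\qquad Q(S_\eta)=O(\eta^3h^3).\tag{6}$$

Let $\pi=Q(\cdot\mid S)$; the entropies in Steps 1 and 2 refer to $\pi$. On $(x,y)$, this law is within total variation distance $O(\sigma)$ of $P(\cdot\mid S)$, whose density with respect to $\lambda$ is $O(1/h)$. The continuity of entropy in total variation gives
$$H(x,y)\ge2\ell d\ln2-O\bigl(\sigma\ell d+\ln(2/h)\bigr).$$

*Step 2: a pair of scales.* The variable $W'=(W,\lfloor u/h\rfloor)$ takes at most $8r/h$ values, and $\ln(2/h)\le\sigma\ell d$ when $d_0$ is large. So $H(x\mid y,W')$ and $H(y\mid x,W')$ are both at least $\ell d\ln2-O(\sigma\ell d)$. By the chain rule, there are $i,j$ with $i+j=\ell-1$ such that
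$$H(x_i\mid x_{<i},y,W')+H(y_j\mid y_{<j},x,W')\ge2d\ln2-O(\sigma d).\tag{7}$$

Write $\bar x=\bar x_{<i}+\Lambda^{-i}v$ and $\bar y=\bar y_{<j}+\Lambda^{-j}v'$, where $\bar x_{<i}$ and $\bar y_{<j}$ are the partial sums. Then $\|v-x_i\|_\infty$ and $\|v'-y_j\|_\infty$ are at most $1/(\Lambda-1)$. Moreover $Z/h=a+a'+R$, where
$$a=\frac uh+\frac{\langle\bar x,\bar y_{<j}\rangle}{h\sqrt d},\qquad a'=\frac{\langle\bar x_{<i},\bar y-\bar y_{<j}\rangle}{h\sqrt d},\qquad R=\frac{\langle v,v'\rangle}{\sqrt d}.$$

Define the *cell* of an outcome to be
$$\mathcal C=(W,\ x_{<i},\ y_{<j},\ \lfloor da\rfloor,\ \lfloor da'\rfloor).$$
Once the prefixes are fixed, $a$ depends only on the row and $a'$ only on the letter. So $Q$ conditioned on a cell is a product distribution.

On $S$ we have $|a+a'|\le1+4\sqrt d$. The first conditioning in (7) determines $a'$, and the second determines $a$ to within $1$. Each therefore leaves only $O(d^3)$ possible cells. Hence, for large $d_0$,
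$$H(x_i\mid\mathcal C)+H(y_j\mid\mathcal C)\ge2d\ln2-O(\sigma d).\tag{8}$$

*Step 3: a typical cell.* Call a cell *central* if it contains a point with $|a+a'|\le11$. Then $|a+a'|\le13$ throughout the cell. The variable $R$ does not depend on $u$, and $\mathbb E_\lambda R^2\le2$. Integrating over $u$ first gives
$$P\bigl(S\cap\{|R|>10\}\bigr)\le h^3/1800,\qquad P\bigl(|a+a'|\le13\bigr)=O(h^3).$$
Thus the cell is central with $\pi$-probability at least $0.9$. Together with (6), these estimates also give
$$\mathbb E_\pi\Bigl[\mathbf 1_{\rm central}\,\frac{Q(\mathcal C)}{Q(\mathcal C\cap S)}\Bigr]=O(1),\qquad\mathbb E_\pi\Bigl[\frac{Q(\mathcal C\cap S_\eta)}{Q(\mathcal C\cap S)}\Bigr]=O(\eta^3).$$
By (8) and Markov's inequality, there are an absolute constant $C$ and a cell $\mathcal C$ with the following properties. The product distribution $\alpha\otimes\beta=Q(\cdot\mid\mathcal C)$ satisfies
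$$s:=(\alpha\otimes\beta)(S)\ge1/C,\qquad(\alpha\otimes\beta)(S_\eta)\le C\eta^3s,$$
and $x_i$ and $y_j$ have deficiency at most $C\sigma d$ under $\pi'=\pi(\cdot\mid\mathcal C)$.

Let $\alpha'$ and $\beta'$ be the row and letter marginals of $\pi'$. Then $\alpha'\le\alpha/s$ and $\beta'\le\beta/s$. Also, $\pi'$ is supported on $S$, and (1) gives
$$D(\pi'\|\alpha'\otimes\beta')\le D(\pi'\|\alpha\otimes\beta)=\ln(1/s).$$
Consequently
$$(\alpha'\otimes\beta')(S)\ge1/C,\qquad(\alpha'\otimes\beta')(S_\eta)\le C^2\eta^3.\tag{9}$$

*Step 4: the contradiction.* If $\Lambda$ is large and $\sigma$ is small, Lemma 6.2 applies under $\alpha'\otimes\beta'$ with $\gamma=\eta^3$. On the cell, $a+a'$ is within $2/d$ of a constant. So for large $d_0$ we have $Z/h=Z_0+G+E$, with $G$ independent of $Z_0$ and $\mathbb EE^2\le4\eta^6$. In particular, $\Pr[|E|>\eta/2]\le16\eta^4$.

For small $\eta$, the first inequality in (9) and Chebyshev's inequality for $G$ give
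$$\Pr\bigl[|Z_0|\le2+2\sqrt C\bigr]\ge\frac1{2C}.$$
By independence and the central limit theorem, $\Pr[|Z_0+G|\le\eta/2]\ge c'\eta$ for large $d_0$, where $c'>0$ depends only on $C$. The second inequality in (9) now yields
$$c'\eta-16\eta^4\le C^2\eta^3,$$
which is false for small $\eta$. $\blacksquare$

## Appendix A: Proof of Corollary 3.3

We may assume $k<n$. The 2-snapshot distribution is the matrix $A=\int pp^T\,\vartheta(dp)$, which has rank at most $k$. Its symmetrized empirical estimate $\widehat A$ from $N$ samples has expected squared Frobenius error at most $1/N$. So with probability $0.99$, the operator norm of $\widehat A-A$ is at most $\eta=10/\sqrt N$.

Let $\Pi$ be the projection onto the top $k$ eigenvectors of $\widehat A$. By Weyl's inequality, $(I-\Pi)A(I-\Pi)$ has operator norm at most $2\eta$. Its rank is at most $k$, so
$$\int|p-\Pi p|^2\,\vartheta(dp)\le2k\eta.$$

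The vector $\Pi p+|p-\Pi p|\,\mathbf 1$ is coordinatewise at least $p$, and is within $L_1$-distance $2n|p-\Pi p|$ of $p$. After normalization it lies in $\mathcal S'\cap\Delta_n$, where $\mathcal S'$ is spanned by the range of $\Pi$ and the all-ones vector $\mathbf 1$. The average $L_1$-distance from $p$ to $\mathcal S'\cap\Delta_n$ is therefore at most $4n\sqrt{2k\eta}$. This is at most $\epsilon$ for a suitable $N=O(k^2n^4/\epsilon^4)$.

The subspace $\mathcal S'$ is determined by the sample and has dimension at most $k+1$. Applying Theorem 3.1 to it gives the topics. $\blacksquare$
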